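\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{On the Near-Optimality of Single-Neuron Stealth Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stealth attack alters an Artificial Intelligence (AI) system so that it gives a chosen response to a trigger input and still passes its owner's validation test. In high dimension, one neuron can evade an exponentially large validation set. This work addresses the converse question: how much validation is enough, when the attacker may rewrite a whole hidden layer using arbitrary weights and arbitrary continuous activation functions?

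We prove that the additional neurons give little advantage. For every log-concave data distribution and every such attack, there is an attack by a single ReLU neuron, with the same trigger, the same response and nearly the same Lipschitz constant, that is at most quasi-polynomially easier to detect. The owner needs to compare outputs to polylogarithmically many digits. Up to a quasi-polynomial factor, the required size of the validation set is therefore the reciprocal of a half-space depth of the trigger. Without any assumption on the data, we show that a validation set which exposes single-neuron attacks can be enlarged quasi-polynomially so as to expose attacks on the whole layer, and that a polynomial enlargement does not always suffice. The main tool is a new inequality for functions with few independent translates. It implies that, in every dimension, the value of a sum of $k$ exponentials at the mean of a log-concave distribution is at most $\exp(C\log^3(2k))$ times its root mean square.
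\end{abstract}

\section*{Notation}

\begin{itemize}
\item $(x,y)$ and $\|x\|$ are the Euclidean inner product and norm in $\Real^n$, $\B$ is the closed unit ball, and $\conv\V$ is the convex hull of $\V$;
\item $\ReLU(s)=\max\{s,0\}$, and $\log$ is the natural logarithm;
\item a \emph{ridge function} is a function $x\mapsto g((w,x))$ with $w\in\Real^n$ and $g:\Real\to\Real$ continuous;
\item a random vector is \emph{log-concave} if it has a density whose logarithm is concave, \emph{symmetric} if that density is even, and \emph{isotropic} if it has zero mean and identity covariance;
\item $C$ and $c$ are positive absolute constants whose values may change from line to line.
\end{itemize}

\section{Background and Motivation}

Trust in an AI system usually rests on a finite test. The owner evaluates the system on a validation set and accepts it if the outputs are as expected. Tyukin, Higham and Gorban \cite{THG} showed how weak this evidence can be. Their \emph{stealth attack} adds one neuron to a system with an $n$-dimensional feature space. The neuron changes the output at a trigger by any prescribed amount, and with high probability it goes unnoticed by a validation set with substantially fewer than $2^n$ elements. Later work strengthened the attack and implemented it in image classifiers \cite{THBWG} and language models \cite{Sutton}.

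These results say when validation fails. An owner also needs to know when it succeeds. For one neuron this is a question about half-spaces. A ReLU neuron can hide only if a hyperplane separates the trigger from the validation set, and such separation is governed by Tukey's half-space depth \cite{HLO,GGMT}. However, an attacker who can edit one neuron can usually edit its neighbours too. Several neurons can cancel one another on the data and reinforce one another at the trigger, and then no separating hyperplane need exist.

The available tools leave open whether such cancellation gives an exponential advantage. The Carbery--Wright inequality \cite{CW}, the transfer inequalities derived from it \cite{KZZ}, and the local backdoor mitigation of \cite{GSVV} concern polynomials, and their constants are exponential in the degree. Multivariate Tur\'an--Nazarov inequalities have constants exponential in the number of terms \cite{BY}. Bounds polynomial in the number of terms are known for exponential sums under particular measures on the line \cite{BE,EMM}. For trigonometric sums they also follow from \cite{Vybiral} when the measure is the law of a difference of two independent identically distributed vectors. For networks with two or more hidden layers, uniform guarantees can require exponentially many samples \cite{BGV}.

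In this work we show that cancellation within one layer gives at most a quasi-polynomial advantage. This holds for every log-concave distribution, a standard setting of stochastic separation theory \cite{GGMT}, and for every trigger. We are not aware of an earlier bound in this generality that is subexponential in the dimension and the number of neurons. We also give a counterpart for arbitrary data.

\section{General Framework}

As in \cite{THG}, the backbone system is a map $\mathcal{F}:\B\to\Real$ defined on feature vectors, and the attacker replaces it with $\mathcal{F}_a=\mathcal{F}+\A$. Nothing is assumed about $\mathcal{F}$.

\begin{defn}\label{def:attack}
Let $L,\Delta>0$. A \emph{$(k,L,\Delta)$-attack} with trigger $x'\in\B$ is a sum of $k$ ridge functions,
\[
\A(x)=\sum_{i=1}^k g_i((w_i,x)),
\]
which is $L$-Lipschitz on $\B$ and satisfies $\A(x')=\Delta$.
\end{defn}

Biases and output gains are absorbed into the functions $g_i$. The Lipschitz condition applies only to the sum, so individual neurons can be arbitrarily large. If $\mathcal{F}$ is a hidden layer of width $k/2$ followed by a linear output, then the difference caused by any retraining of that block is a sum of $k$ ridge functions.

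\begin{problem}[Detection of Stealth Attacks]\label{prob}\normalfont
A finite set $\V\subset\B$ \emph{exposes} an attack at tolerance $\varepsilon\geq0$ if $|\mathcal{F}_a(x)-\mathcal{F}(x)|>\varepsilon$ for some $x\in\V$. Determine how large $\V$ must be in order to expose $(k,L,\Delta)$-attacks with trigger $x'$. The owner knows neither $\A$ nor $x'$.
\end{problem}

Throughout, we put
\begin{equation}\label{eq:params}
N=2kn\left\lceil 1+\frac{L}{\Delta}\right\rceil,\qquad \theta=\frac{n}{n+1}\,\frac{\Delta}{L}.
\end{equation}
Then $N\geq4kn$, and every $(k,L,\Delta)$-attack satisfies
\begin{equation}\label{eq:basic}
|\A(x)|\leq N\Delta \ \text{ for } x\in\B,\qquad \A(x)\geq\frac{\Delta}{2n}\ \text{ for } x\in\B \text{ with } \|x-x'\|\leq\theta .
\end{equation}
We compare general attacks with the single-neuron attacks
\begin{equation}\label{eq:single}
\A_u(x)=\Delta\,\ReLU\left(1+\frac{(u,x-x')}{\theta}\right),\qquad \|u\|=1.
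\end{equation}
These take the value $\Delta$ at $x'$ and have Lipschitz constant $(1+1/n)L$.

Our main result (Theorem \ref{thm:main}) is that for every log-concave feature vector $X$ in $\B$ and every $(k,L,\Delta)$-attack,
\[
\Prob\left(|\A(X)|>\frac{\Delta}{Q}\right)\ \geq\ \frac1Q\,\min_{\|u\|=1}\Prob\big(\A_u(X)\neq0\big),\qquad Q=N^{C\log^2(2n)} .
\]
The minimum on the right is often exponentially small in $n$. By contrast, $Q$ is quasi-polynomial when $k$ and $L/\Delta$ are polynomial in $n$, and it is $e^{o(n)}$ as long as $\log N=o(n/\log^2n)$. Throughout this range, the exponential rate in Problem \ref{prob} is set by a single neuron.

For arbitrary data, suppose that $M$ points expose all the attacks (\ref{eq:single}). We show that $(MN)^{C\log N}$ slightly perturbed mixtures of these points expose any given $(k,L,\Delta)$-attack with high probability (Theorem \ref{thm:mix}). In the worst case, this exponent is optimal up to a doubly logarithmic factor (Theorem \ref{thm:lower}).

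Section \ref{sec:ineq} proves the underlying inequality. Section \ref{sec:lc} applies it to log-concave data, Section \ref{sec:arb} treats arbitrary data, and Section \ref{sec:concl} lists the questions that remain.

\section{Peaks of functions of low rank}\label{sec:ineq}

We say that a continuous function $P:\Real^n\to\mathbb{C}$ has \emph{rank} at most $K$ if its translates span a space of dimension at most $K$. A sum of $k$ exponentials has rank at most $k$. A sum of $k$ polynomial ridge functions of degree at most $d$ has rank at most $k(d+1)$. We use the rank only through the following property.

\begin{defn}\label{def:spread}
Let $K\geq1$ be an integer. A continuous function $G:\Real^n\to[0,\infty)$ is \emph{$K$-spread} if
\begin{equation}\label{eq:spread}
2K\,G(z)\leq\sum_{i\neq j}G(z+u_i-u_j)\qquad\text{for all } z,u_1,\dots,u_{2K}\in\Real^n .
\end{equation}
\end{defn}

If $P$ has rank at most $K$, then $G=|P|^2$ is $K$-spread. Indeed, the $2K\times2K$ matrix with entries $P(z+u_i-u_j)$ has rank at most $K$. The squared modulus of its trace is therefore at most $K$ times its squared Frobenius norm:
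\[
4K^2G(z)\leq K\Big(2K\,G(z)+\sum_{i\neq j}G(z+u_i-u_j)\Big).
\]
This is (\ref{eq:spread}). Such use of the trace is classical; see \cite{Alon,Vybiral}. Property (\ref{eq:spread}) is preserved by affine changes of variable and by averaging over bounded random translations.

\begin{thm}\label{thm:ineq}
Let $G$ be $K$-spread and let $Y$ be a log-concave random vector in $\Real^n$. Then
\begin{equation}\label{eq:ineq}
G(\E Y)\leq(2K)^{C\log^2(2n)}\,\E G(Y).
\end{equation}
If $Y$ is symmetric, then $\log^2(2n)$ can be replaced by $\log(2n)$.
\end{thm}

Property (\ref{eq:spread}) allows us to move away from a point by a difference of two independent identically distributed vectors, at a cost polynomial in $K$. A general log-concave vector is not such a difference. We will approach it by a short sequence of these moves, each chosen according to the outcome of the previous ones. The first lemma describes one move.

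\begin{lem}\label{lem:step}
Let $G$ be $K$-spread and let $W=U-U'$, where $U,U'$ are independent and identically distributed. If $\Omega$ is a Borel set with $\Prob(W\in\Omega)\leq1/(8K^2)$, then for every $z$
\[
G(z)\leq4K\,\E\big[G(z+W)\mathbf{1}_{W\notin\Omega}\big].
\]
\end{lem}

{\it Proof of Lemma \ref{lem:step}.} Let $u_1,\dots,u_{2K}$ be independent copies of $U$. There are fewer than $4K^2$ pairs $i\neq j$, so with probability at least $1/2$ none of the differences $u_i-u_j$ lies in $\Omega$. Integrating (\ref{eq:spread}) over this event gives $K\,G(z)\leq4K^2\,\E[G(z+W)\mathbf{1}_{W\notin\Omega}]$. $\square$

The next lemma is the main step. It shows that each move reduces the radius of what remains to be covered by a constant factor, in any dimension. Multiplying by a Gaussian weight to gain concentration is a device familiar from stochastic localization \cite{Eldan}. Here and below we use the fact that products, convolutions and marginals of log-concave functions are log-concave \cite{Prekopa}.

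\begin{lem}\label{lem:contract}
Let $G$ be $K$-spread and let $Y$ be symmetric and log-concave, with $\|Y\|\leq R$. Let $r\geq0$ be an integer, let $\rho\geq(\sqrt3/2)^rR$, and put $G^\rho(x)=\max_{\|y-x\|\leq\rho}G(y)$. Then
\[
G(0)\leq(2^{19}K^9)^r\,\E G^\rho(Y).
\]
\end{lem}

{\it Proof of Lemma \ref{lem:contract}.} We use induction on $r$. If $r=0$, then $G(0)\leq G^\rho(Y)$ almost surely.

Let $r\geq1$, let $p$ be the density of $Y$, and define $t$ by $tR^2=8\log(16K^2)$. Let $\tilde p$ be the probability density proportional to $p(x)e^{-t\|x\|^2/2}$. Since $\|Y\|\leq R$,
\begin{equation}\label{eq:weight}
\tilde p\leq e^{tR^2/2}p=2^{16}K^8p .
\end{equation}
Let $X,X'$ be independent with density $\tilde p$. The function $y\mapsto\int p(x)e^{-t\|x-y\|^2/2}dx$ is even and log-concave, so it is largest at $y=0$. Equivalently,
\[
\E e^{t(X,y)}\leq e^{t\|y\|^2/2}\qquad\text{for all } y.
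\]
Condition on $X'$, take $y=-X'/2$ and apply Markov's inequality. This gives
\[
\Prob\big((X,X')<-R^2/2\big)\leq e^{-tR^2/4}e^{tR^2/8}=\frac1{16K^2}.
\]

Write $X=W+Z$, where $W=(X+X')/2$ and $Z=(X-X')/2$, and put $R'=\sqrt3R/2$. We have $\|Z\|^2\leq R^2/2-(X,X')/2$, and hence $\Prob(\|Z\|>R')\leq1/(16K^2)$. Therefore the set
\[
\Omega=\big\{w:\ \Prob(\|Z\|>R'\mid W=w)>1/2\big\}
\]
satisfies $\Prob(W\in\Omega)\leq1/(8K^2)$. By symmetry, $W$ is the difference of the independent identically distributed vectors $X/2$ and $-X'/2$. Lemma \ref{lem:step} yields
\begin{equation}\label{eq:move}
G(0)\leq4K\,\E\big[G(W)\mathbf{1}_{W\notin\Omega}\big].
\end{equation}

Given $W=w$, the vector $Z$ has density proportional to $\tilde p(w+z)\tilde p(w-z)$, which is even and log-concave in $z$. These properties survive further conditioning on $\|Z\|\leq R'$. For $w\notin\Omega$, the latter event has conditional probability at least $1/2$. The induction hypothesis, applied to $G(w+\cdot)$ with radius $R'$, thus gives
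\[
G(w)\leq2\,(2^{19}K^9)^{r-1}\,\E\big[G^\rho(X)\mid W=w\big]
\]
for almost every value $w\notin\Omega$ of $W$. Substituting this into (\ref{eq:move}) and using (\ref{eq:weight}) completes the induction, because $8K\cdot2^{16}K^8=2^{19}K^9$. $\square$

We still have to remove the displacement $\rho$. By \cite[Theorem 5.14(a),(b)]{LV}, an isotropic log-concave density $p$ on $\Real^n$ satisfies $p(v)\geq2^{-9n\|v\|}p(0)$ for $\|v\|\leq1/9$, and $\sup p\leq2^{2n+4}p(0)$. In particular,
\begin{equation}\label{eq:LV}
p(v)\geq2^{-7n}\sup p\qquad\text{for } \|v\|\leq1/9 .
\end{equation}
From now on, $\lambda=1-1/(2n)$.

\begin{lem}\label{lem:absorb}
Let $Y$ be isotropic and log-concave with density $p$, and let $\|y\|\leq1/(18n)$. Then
\[
\lambda^{-n}p(x)\leq24\,p(\lambda x+y)\qquad\text{for all } x.
\]
Consequently, $\E\varphi(\lambda Y+y)\leq24\,\E\varphi(Y)$ for every Borel function $\varphi\geq0$.
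\end{lem}

{\it Proof of Lemma \ref{lem:absorb}.} Log-concavity and (\ref{eq:LV}) give
\[
p(\lambda x+y)\geq p(x)^\lambda\,p(2ny)^{1/(2n)}\geq2^{-7/2}p(x).
\]
Since $\lambda^n\geq1/2$ and $2^{9/2}<24$, the first claim follows. The second follows by a change of variables. $\square$

{\it Proof of Theorem \ref{thm:ineq}.} After an affine change of variables, we may assume that $Y$ is isotropic. Let $W$ be the difference of two independent vectors equidistributed in the ball $(36n)^{-1}\B$. Then $W$ is symmetric and log-concave, $\|W\|\leq1/(18n)$, and its covariance is $\sigma^2I$ with $\sigma^2=2(36n)^{-2}(n+2)^{-1}$. Put
\[
\rho=\frac{\sigma}{18n}\geq cn^{-5/2},\qquad G_1(x)=\E G(x+\lambda W),\qquad G_2(x)=\E G(x+W).
\]
Both $G_1$ and $G_2$ are $K$-spread. Moreover,
\begin{align}
G(0)&\leq4K\,G_1(0),\label{eq:a}\\
G_1(y)&\leq24\,G_2(x)\qquad\text{whenever } \|y-x\|\leq\rho,\label{eq:b}\\
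\E G_2(\lambda Y)&\leq24\,\E G(Y).\label{eq:c}
\end{align}
Here (\ref{eq:a}) is Lemma \ref{lem:step} with $\Omega=\emptyset$. Inequality (\ref{eq:b}) is Lemma \ref{lem:absorb} for $W/\sigma$, and (\ref{eq:c}) is Lemma \ref{lem:absorb} for $Y$, averaged over $y=W$.

\emph{The symmetric case.} The event $\|Y\|\leq\sqrt{2n}$ has probability at least $1/2$. Apply Lemma \ref{lem:contract} to $G_1$ and to $\lambda Y$ conditioned on this event. We can take $r\leq C\log(2n)$, and $G_1^\rho\leq24\,G_2$ by (\ref{eq:b}). Hence
\[
G_1(0)\leq48\,(2^{19}K^9)^r\,\E G_2(\lambda Y).
\]
Together with (\ref{eq:a}) and (\ref{eq:c}), this proves the symmetric case with a factor $\Gamma=(2K)^{C\log(2n)}$.

\emph{The general case.} Let $S_m$ be the average of $m$ independent copies of $Y$. It has a log-concave density $p_m$. Let $S_m'$ be an independent copy of $S_m$, and write $S_{2m}=(S_m+S_m')/2$. Given $S_{2m}=w$, the vector $S_m-w$ has density proportional to $p_m(w+z)p_m(w-z)$, so it is symmetric and log-concave. Apply the symmetric case to the $K$-spread function $z\mapsto G_2(\lambda(w+z))$ and average over $w$:
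\begin{equation}\label{eq:halve}
\E G_2(\lambda S_{2m})\leq\Gamma\,\E G_2(\lambda S_m).
\end{equation}
Choose the least $j$ for which $m=2^j\geq2n/\rho^2$, so that $j\leq C\log(2n)$. Since $\E\|S_m\|^2=n/m$, we have $\|S_m\|\leq\rho$ with probability at least $1/2$. Using (\ref{eq:b}), and then (\ref{eq:halve}) $j$ times, we obtain
\[
G_1(0)\leq48\,\E G_2(\lambda S_m)\leq48\,\Gamma^j\,\E G_2(\lambda Y).
\]
Now (\ref{eq:a}) and (\ref{eq:c}) give (\ref{eq:ineq}). $\square$

\begin{rem}\normalfont
A sum $P(x)=\sum_{j=1}^kc_j\exp\big((a_j,x)+\mathrm{i}(b_j,x)\big)$ depends only on the projection of $x$ onto a subspace of dimension at most $2k$. Applying Theorem \ref{thm:ineq} in that subspace gives
\[
|P(\E Y)|^2\leq\exp\big(C\log^3(2k)\big)\,\E|P(Y)|^2
\]
for every log-concave $Y$. The factor does not depend on the dimension, the exponents or the coefficients.
\end{rem}

\section{Stealth attacks on log-concave data}\label{sec:lc}

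We return to Problem \ref{prob}, with a validation set sampled from the data distribution.

\begin{assume}\label{as:lc}
The feature vector $X$ is log-concave and takes values in $\B$.
\end{assume}

The assumption covers, for example, the equidistribution in any convex body contained in $\B$. It requires no symmetry, no independence of features and no lower bound on the covariance. The owner does not need to know the distribution.

\begin{defn}\label{def:depth}
The \emph{depth} of $x'$ at margin $\theta$ is
\[
q_\theta(x')=\min_{\|u\|=1}\Prob\big((u,X-x')>-\theta\big)=\min_{\|u\|=1}\Prob\big(\A_u(X)\neq0\big).
\]
\end{defn}

The minimum is attained because $X$ has a density. The quantity $q_\theta(x')$ is at least Tukey's half-space depth, which is the first expression with $\theta=0$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption \ref{as:lc} hold, let $N$ and $\theta$ be given by (\ref{eq:params}), and let $Q=N^{C\log^2(2n)}$. Then every $(k,L,\Delta)$-attack $\A$ with trigger $x'$ satisfies
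\begin{equation}\label{eq:main}
\Prob\left(|\A(X)|>\frac{\Delta}{Q}\right)\geq\frac{q_\theta(x')}{Q}.
\end{equation}
In particular, let $\V$ consist of $M$ independent copies of $X$, and let $\beta\in(0,1)$.
\begin{itemize}
\item[i)] If $Mq_\theta(x')\leq\beta$, then a single-neuron attack (\ref{eq:single}), chosen without knowledge of $\V$, vanishes on $\V$ with probability at least $1-\beta$.
\item[ii)] If $Mq_\theta(x')\geq Q\log(1/\beta)$, then any $(k,L,\Delta)$-attack with trigger $x'$, chosen without knowledge of $\V$, is exposed at tolerance $\Delta/Q$ with probability at least $1-\beta$.
\end{itemize}
\end{thm}

To apply Theorem \ref{thm:ineq} we must deal with two facts: the trigger is not the mean of $X$, and a layer of neurons need not have finite rank. The next lemma deals with the first. It is a variant, with a margin, of the description of zonoid regions by half-space means \cite{KM}.

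\begin{lem}\label{lem:zonoid}
Let Assumption \ref{as:lc} hold and let $q_\theta(x')>0$. Then there is a convex set $H$ such that
\[
\Prob(X\in H)\geq q_\theta(x'),\qquad\big\|\E[X\mid X\in H]-x'\big\|\leq\theta .
\]
\end{lem}

{\it Proof of Lemma \ref{lem:zonoid}.} Consider the continuous function
\[
\Psi(w)=\E\,\ReLU\big(1+\theta\|w\|+(w,X-x')\big).
\]
The function $u\mapsto\E\,\ReLU(\theta+(u,X-x'))$ is continuous and positive on the unit sphere, and $\Psi(w)$ is at least $\|w\|$ times its minimum. Hence $\Psi$ has a minimizer $w$.

Suppose that $w=0$. For small $v$ we have $\Psi(v)=1+\theta\|v\|+(v,\E X-x')\geq1$. Thus $\|\E X-x'\|\leq\theta$, and we take $H=\Real^n$.

Otherwise, put $u=w/\|w\|$ and $H=\{x:1+\theta\|w\|+(w,x-x')>0\}$. This set contains $\{x:(u,x-x')>-\theta\}$, so its probability is at least $q_\theta(x')$. Its boundary has probability zero, so we may differentiate under the expectation:
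\[
0=\nabla\Psi(w)=\E\big[(\theta u+X-x')\mathbf{1}_{X\in H}\big].
\]
Therefore $\E[X\mid X\in H]=x'-\theta u$. $\square$

To obtain finite rank we average the attack over a small random perturbation of its input. The perturbation is a projection of the de la Vall\'ee Poussin kernel on the sphere \cite{BL}. Averaging is linear, so it preserves cancellations between neurons. This is why no bound on the weights is needed.

\begin{lem}\label{lem:smooth}
Let $T\geq2n$ be an integer and put $d=64T^4$. There is a Markov kernel assigning to each $x\in\B$ a random point $J_T(x)\in\B$ such that
\begin{itemize}
\item[a)] $\int_{\B}\E\varphi(J_T(x))\,dx=\int_{\B}\varphi(x)\,dx$ for every Borel function $\varphi\geq0$;
\item[b)] for every $w$ and every continuous $g$, the function $x\mapsto\E g((w,J_T(x)))$ is a polynomial of degree at most $d$ in $(w,x)$;
\item[c)] $\Prob(\|J_T(x)-x\|>1/T)\leq e^{-T}$ for every $x\in\B$.
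\end{itemize}
\end{lem}

{\it Proof of Lemma \ref{lem:smooth}.} Let $\mathbb{S}$ be the unit sphere of $\Real^{n+2}$, and let $\pi$ be the projection onto the first $n$ coordinates. Given $x$, choose $\xi\in\mathbb{S}$ with $\pi\xi=x$. Draw $\zeta\in\mathbb{S}$ with density proportional to
\[
\left(\frac{1+(\xi,\zeta)}2\right)^d=\left(1-\frac{\|\xi-\zeta\|^2}4\right)^d,
\]
and set $J_T(x)=\pi\zeta$. By rotation invariance, the normalizing constant does not depend on $\xi$, and the law of $J_T(x)$ depends only on $x$.

The kernel is symmetric in $\xi$ and $\zeta$, so it preserves the equidistribution on $\mathbb{S}$. The image of that distribution under $\pi$ is the equidistribution in $\B$. This proves a).

For b), we may assume that $\|w\|=1$ and regard $w$ as a point of $\mathbb{S}$. The function $\xi\mapsto\E g((w,\zeta))$ is the restriction to $\mathbb{S}$ of a polynomial of degree at most $d$. It is invariant under the orthogonal maps that fix $w$, so it depends only on $t=(w,\xi)=(w,x)$. Fix a unit vector $v\perp w$ and average the polynomial over the two points $tw\pm\sqrt{1-t^2}\,v$. The odd powers of the square root cancel, which leaves a polynomial in $t$ of degree at most $d$.

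For c), put $s=1/T$. The sphere $\mathbb{S}$ is covered by at most $(5/s)^{n+2}$ caps of Euclidean radius $s/2$, so each such cap has normalized area at least $(s/5)^{n+2}$. Comparing the density beyond distance $s$ from $\xi$ with the density within distance $s/2$ gives
\[
\Prob(\|\zeta-\xi\|>s)\leq\left(\frac5s\right)^{n+2}\left(\frac{1-s^2/4}{1-s^2/16}\right)^d\leq(5T)^{n+2}e^{-8T^2}\leq e^{-T}.
\]
The last step uses $n+2\leq3T/2$ and $T\geq2$. $\square$

{\it Proof of Theorem \ref{thm:main}.} Statement i) is the union bound, and ii) follows from (\ref{eq:main}) by independence. To prove (\ref{eq:main}), we may assume that $q_\theta(x')>0$. Write $\Lambda=L/\Delta$, and recall that $N\geq4n$ and $N\geq2n\Lambda$.

\emph{Step 1: normalization.} Take $H$ from Lemma \ref{lem:zonoid}. Conditioned on $H$, the vector $X$ is log-concave, and its mean $x^*$ satisfies $\|x^*-x'\|\leq\theta$ and $\|x^*\|<1$. Write the conditioned vector as $x^*+AY$, where $Y$ is isotropic with density $p$ and $A$ is the square root of the covariance. The operator norm of $A$ is at most $1$. Put
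\[
f(y)=\frac{\A(x^*+Ay)}{\Delta},\qquad h(y)=\frac{1-\|x^*+Ay\|^2}{1-\|x^*\|^2}.
\]
Then $f$ is a sum of $k$ ridge functions. On the set $\{h\geq0\}$ it is $\Lambda$-Lipschitz and, by (\ref{eq:basic}), bounded in modulus by $N$. Also $f(0)\geq1/(2n)$.

The function $h$ is a concave quadratic with $h(0)=1$, and $h(Y)\geq0$ almost surely. By (\ref{eq:LV}), $h$ is nonnegative on the ball of radius $1/9$. Since $h(y)\leq1+(\nabla h(0),y)$, it follows that $\|\nabla h(0)\|\leq9$ and
\begin{equation}\label{eq:h}
h(y)\leq1+9\|y\|\qquad\text{for all } y.
\end{equation}

\emph{Step 2: restriction to an ellipsoid.} Put $R=4N^2$ and
\[
\mathcal{E}=\left\{y:\ h(y)\geq\frac{\|y\|^2}{2nR^2}\right\}.
\]
This is a nondegenerate ellipsoid contained in $\{h\geq0\}$. By (\ref{eq:h}), its points have norm at most $20nR^2\leq N^9$.

Let $Z$ be the vector $\lambda Y$ conditioned on $\|Y\|\leq R$, an event of probability at least $1/2$. Then $Z$ is log-concave. Concavity of $h$ gives $h(Z)\geq1-\lambda=1/(2n)$, so $Z\in\mathcal{E}$. Its mean $z_0$ therefore lies in $\mathcal{E}$. Since $\E Y=0$,
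\[
\|z_0\|\leq2\,\E\big[\|Y\|\mathbf{1}_{\|Y\|>R}\big]\leq\frac{2n}R .
\]

\emph{Step 3: reduction to low rank.} Let $T=N^a$, where the integer $a\geq12$ is an absolute constant to be fixed below. Transport $J_T$ to $\mathcal{E}$ by an affine bijection from $\B$ onto $\mathcal{E}$, and call the resulting kernel $J$. It preserves Lebesgue measure on $\mathcal{E}$. The semi-axes of $\mathcal{E}$ are at most $N^9$, so for each $z\in\mathcal{E}$
\begin{equation}\label{eq:near}
\|J(z)-z\|\leq N^{-3}\leq\frac1{18n}\qquad\text{with probability at least } 1-e^{-T}.
\end{equation}
By Lemma \ref{lem:smooth} b), the function $P(z)=\E f(J(z))$ extends to a polynomial on $\Real^n$ of rank at most $K=k(64T^4+1)$. Note that $2K\leq T^8$. At the mean of $Z$ we have
\begin{equation}\label{eq:peak}
P(z_0)\geq f(0)-\Lambda\big(\|z_0\|+N^{-3}\big)-2Ne^{-T}\geq\frac1{2n}-\frac3{16n}\geq\frac1{4n}.
\end{equation}

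The density of $Z$ at $z$ is at most $2\lambda^{-n}p(z/\lambda)$. On the event in (\ref{eq:near}), Lemma \ref{lem:absorb} bounds this by $48\,p(J(z))$. Jensen's inequality and the invariance of Lebesgue measure now give
\begin{equation}\label{eq:mean}
\begin{split}
\E P(Z)^2\leq\E f(J(Z))^2&\leq48\int_{\mathcal{E}}\E\big[(pf^2)(J(z))\big]\,dz+N^2e^{-T}\\
&\leq48\,\E f(Y)^2+N^2e^{-T}.
\end{split}
\end{equation}

\emph{Step 4: conclusion.} Apply Theorem \ref{thm:ineq} to $P^2$ and $Z$, and let $C_1$ be the constant in that theorem. By (\ref{eq:peak}) and (\ref{eq:mean}),
\[
\frac1{16n^2}\leq N^{8aC_1\log^2(2n)}\left(48\,\E f(Y)^2+N^2e^{-N^a}\right).
\]
Since $N\geq4n$, we can fix an absolute constant $a$ so large that
\[
N^{8aC_1\log^2(2n)+2}\,e^{-N^a}\leq\frac1{32n^2}
\]
for all $n$ and $N$. Consequently $\E f(Y)^2\geq\eta$, where $\eta=N^{-C\log^2(2n)}$. Since $|f(Y)|\leq N$, this implies
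\[
\Prob\big(f(Y)^2>\eta/2\big)\geq\frac{\eta}{2N^2}.
\]
Choose the constant in $Q$ so that $Q\geq2N^2/\eta$. Then $\Prob(|\A(X)|>\Delta/Q\mid X\in H)\geq1/Q$. Multiplying by $\Prob(X\in H)\geq q_\theta(x')$ proves (\ref{eq:main}). $\square$

\begin{rem}[The exact rate in the ball]\normalfont
Let $X$ be equidistributed in $\B$. Keep $\|x'\|$ and $\Delta/L$ fixed as $n\to\infty$, with $b=\|x'\|-\Delta/L>0$. Then $q_\theta(x')$ is the relative volume of the cap $\{x_1>\|x'\|-\theta\}$, which is $(1-b^2)^{n/2}e^{o(n)}$. The same is true with $\Delta/L$ in place of $\theta$. At tolerance $\Delta/Q$, the critical size of the validation set is therefore
\[
M=(1-b^2)^{-n/2}\,e^{o(n)}
\]
for every width from $k=1$ to $k=\exp(o(n/\log^2n))$. This supplies a converse to the exponential lower bounds of \cite{THG,THBWG}, valid for attackers who rewrite the entire layer.
\end{rem}

\begin{rem}[Public validation sets]\normalfont
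For ReLU neurons, $\V$ need not be secret. The sets $\{|\A|>\Delta/Q\}$ then form a class of VC dimension $v\leq Ckn\log(2kn)\leq CN^2$ \cite{BHLM}. With probability at least $1-\beta$, a sample of size $C\eta^{-1}(v\log(2/\eta)+\log(2/\beta))$ meets every member of such a class that has probability at least $\eta$ \cite{BEHW}. Take $\eta=q_0/Q$ and use (\ref{eq:main}). It follows that, with probability at least $1-\beta$, one sample of size
\[
CN^2\,\frac{Q}{q_0}\log\frac{2Q}{\beta q_0}
\]
exposes all ReLU $(k,L,\Delta)$-attacks on all triggers with $q_\theta(x')\geq q_0$ simultaneously.
\end{rem}

\begin{rem}[The hypotheses are needed]\label{rem:sharp}\normalfont
In each example below, $x'=0$ and $X$ is symmetric, so that $q_\theta(x')\geq1/2$. In the first three, $X$ is equidistributed in $\B$.
\begin{itemize}
\item \emph{One layer.} The function $\Delta\,\ReLU(1-\sum_i|x_i|)$ uses $2n+1$ ReLU neurons in two layers and is $\sqrt n\,\Delta$-Lipschitz. It is nonzero with probability only $n^{-n/2}e^{O(n)}$.
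\item \emph{Small tolerance.} The function $\Delta(1-\|x\|^2)$ is an $(n,2\Delta,\Delta)$-attack. It exceeds $\varepsilon<\Delta$ with probability $(1-\varepsilon/\Delta)^{n/2}$, so $\varepsilon/\Delta$ cannot be a constant.
\item \emph{Dependence on $L$.} The tent function $\max\{\Delta-L|x_1|,0\}$ is a sum of three ReLU neurons. The probability of its support tends to zero as $L\to\infty$.
\item \emph{Log-concavity.} If $X$ is equidistributed in $\{x\in\B:|x_1|\geq1/2\}$, then the tent with $L=2\Delta$ vanishes almost surely.
\end{itemize}
\end{rem}

\section{Stealth attacks on arbitrary data}\label{sec:arb}

The last example shows that an attack can hide in a gap in the data. The owner can respond by testing mixtures of validation points, similar to those used for training in mixup \cite{mixup}.

Let $\V\subset\B$ be any set of $M$ points. By the separation theorem, $\V$ exposes every single-neuron attack (\ref{eq:single}) at zero tolerance if and only if
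\begin{equation}\label{eq:hull}
\operatorname{dist}(x',\conv\V)<\theta .
\end{equation}
Given an integer $m$, draw $v_1,\dots,v_m$ independently and uniformly from $\V$. Independently, draw $\alpha$ uniformly from the simplex $\{\alpha\in[0,1]^m:\sum_i\alpha_i=1\}$. Define the test point
\begin{equation}\label{eq:mix}
X_{\rm mix}=J_{N^2}(\alpha_1v_1+\dots+\alpha_mv_m),
\end{equation}
where $J_{N^2}$ is the perturbation from Lemma \ref{lem:smooth}.

\begin{thm}\label{thm:mix}
There is an integer $m\leq C\log N$, depending only on $k$ and $N$, such that every $(k,L,\Delta)$-attack whose trigger satisfies (\ref{eq:hull}) obeys
\[
\Prob\left(|\A(X_{\rm mix})|>\Delta N^{-C\log(2n)}\right)\geq(MN)^{-C\log N}.
\]
Hence $(MN)^{C\log N}\log(1/\beta)$ independent test points (\ref{eq:mix}) expose the attack at this tolerance with probability at least $1-\beta$.
\end{thm}

The proof rests on a Carath\'eodory-type property of spread functions. It is a quantitative analogue of the algebraic fact that a nonzero polynomial of low rank contains a monomial in logarithmically many variables \cite{ASS,FS}. Its rounding procedure is in the spirit of partial colouring \cite{Beck}.

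\begin{lem}\label{lem:cara}
Let $G$ be $K$-spread and let $m=\lceil96\log(8K^2)\rceil$. For every $x\in\conv\V$ there is a convex combination $y$ of at most $m$ points of $\V$ such that
\[
G(x)\leq(2K)^{C\log(2n)}\,G(y).
\]
\end{lem}

{\it Proof of Lemma \ref{lem:cara}.} By Carath\'eodory's theorem, $x=\sum_{i=1}^s\alpha_iv_i$ with positive weights, points $v_i\in\V$ and $s\leq n+1$. Suppose that $s>m$. Form $\ell=\lfloor s/2\rfloor\geq s/3$ disjoint pairs $(i,j)$ of indices, each ordered so that $\alpha_i\leq\alpha_j$. Put
\[
U=\sum_{(i,j)}b_{ij}\,\alpha_i(v_j-v_i),
\]
where the $b_{ij}\in\{0,1\}$ are independent fair bits. Let $W=U-U'$, where $U'$ is an independent copy of $U$.

Each vector $\alpha_i(v_j-v_i)$ occurs in $W$ with coefficient $-1$, $0$ or $1$. In every case $x+W$ is a convex combination of $v_1,\dots,v_s$. The coefficient $1$ has probability $1/4$, and it removes $v_i$ from the combination. By Hoeffding's inequality, at least $\ell/8\geq s/24$ points are removed, except with probability $e^{-\ell/32}\leq e^{-s/96}\leq1/(8K^2)$.

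Let $\Omega$ be the set of values $w$ of $W$ for which $x+w$ is not a convex combination of at most $23s/24$ points of $\V$. Lemma \ref{lem:step} provides a value $w\notin\Omega$ with $G(x)\leq4K\,G(x+w)$. Repeating this step at most $C\log(2n)$ times leaves at most $m$ points. $\square$

{\it Proof of Theorem \ref{thm:mix}.} Put $f=\A/\Delta$, $T=N^2$, $d=64T^4$ and $K=k(d+1)$, and take $m$ from Lemma \ref{lem:cara}. By Lemma \ref{lem:smooth}, $P(x)=\E f(J_T(x))$ is a polynomial of degree at most $d$ and rank at most $K$. Choose $x^*\in\conv\V$ within distance $\theta$ of $x'$. By (\ref{eq:basic}),
\[
P(x^*)\geq\frac1{2n}-\frac{L}{\Delta T}-2Ne^{-T}\geq\frac1{4n}.
\]
Apply Lemma \ref{lem:cara} to $P^2$. It gives points $v_1,\dots,v_m\in\V$, possibly with repetitions, for which the maximum $P^*$ of $|P(\sum_i\alpha_iv_i)|$ over the simplex is at least $\eta=N^{-C\log(2n)}$. These points are drawn with probability $M^{-m}$.

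Let $\alpha^*$ be a maximizer and let $\alpha$ be any point of the simplex. Along the segment $(1-t)\alpha^*+t\alpha$, $t\in[0,1]$, we obtain a polynomial in $t$ of degree at most $d$ and modulus at most $P^*$. By Markov's inequality for polynomials, its derivative has modulus at most $2d^2P^*$. Thus $|P|\geq\eta/2$ on a copy of the simplex shrunk towards $\alpha^*$ by the factor $1/(4d^2)$. The random weights fall in this copy with probability $(4d^2)^{1-m}$.

Finally, if $|P(x)|\geq\eta/2$, then $\Prob(|f(J_T(x))|>\eta/4)\geq\eta/(4N)$, because $|f|\leq N$. Altogether,
\[
\Prob\big(|f(X_{\rm mix})|>\eta/4\big)\geq M^{-m}(4d^2)^{1-m}\frac{\eta}{4N}\geq(MN)^{-C\log N}.\qquad\square
\]

When $M=k=L/\Delta=n$, Theorem \ref{thm:mix} uses $\exp(O(\log^2n))$ test points and a relative tolerance of $\exp(-O(\log^2n))$. The next statement shows that no other choice of test points does much better, even at a far smaller tolerance.

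\begin{thm}\label{thm:lower}
Let $n$ be sufficiently large, let $\V=\{e_1,\dots,e_n\}$ be the standard basis, and let $\varepsilon=\Delta\exp(-\frac13\log^3n)$. There is a random $(n,n\Delta,\Delta)$-attack $\A$, with trigger in $\conv\V$, such that
\[
\Prob\big(|\A(x)|>\varepsilon\big)\leq\exp\left(-\frac{\log^2n}{4\log\log n}\right)\qquad\text{for every } x\in\B .
\]
\end{thm}

{\it Proof of Theorem \ref{thm:lower}.} Put $j=\lceil\log^3n\rceil$ and $\ell=\lfloor\log n/\log(j+1)\rfloor$. Let $S$ be a uniformly random $\ell$-element subset of $\{1,\dots,n\}$, and set
\[
x'=\frac1\ell\sum_{i\in S}e_i,\qquad\A(x)=\Delta\prod_{i\in S}\sin^j\left(\frac{\pi\ell x_i}2\right).
\]
Then $\A(x')=\Delta$, and the Lipschitz constant of $\A$ is at most $\pi j\ell^{3/2}\Delta/2\leq n\Delta$. Expanding the product into complex exponentials and taking real parts writes $\A$ as a sum of $(j+1)^\ell\leq n$ ridge functions.

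We have $|\A(x)|\leq2^{-j/2}\Delta\leq\varepsilon$ unless $|x_i|>1/(2\ell)$ for every $i\in S$. A point of $\B$ has at most $4\ell^2$ coordinates of this size. The probability that they include all of $S$ is at most
\[
\left(\frac{4\ell^2}n\right)^\ell=\exp\left(-(1+o(1))\frac{\log^2n}{3\log\log n}\right).\qquad\square
\]

\section{Conclusion}\label{sec:concl}

We have shown that the single neuron of \cite{THG} is close to the best that an attacker can achieve within one hidden layer. For log-concave data, the number of validation points needed to protect an input is the reciprocal of its depth, up to a factor quasi-polynomial in the dimension, the width and the ratio $L/\Delta$. Inputs of exponentially small depth can be attacked with one neuron. Inputs of quasi-polynomially small or larger depth are protected against a whole layer of polynomial width and Lipschitz constant by quasi-polynomially many samples. For arbitrary data, mixtures of logarithmically many validation points protect the whole convex hull of the validation set.

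The guarantees concern real-valued outputs compared to high relative precision. They do not cover tests that observe only class labels, and by Remark \ref{rem:sharp} the bound for log-concave data fails for attacks spanning two layers. The absolute constants in our proofs are large, and we have not tried to reduce them.

The main open question is whether $Q$ in Theorem \ref{thm:main} can be made polynomial in $N$. Theorem \ref{thm:lower} rules out a polynomial bound for arbitrary data, but not for log-concave data. By the proof of Theorem \ref{thm:main}, it would be enough to replace the factor in (\ref{eq:ineq}) with $(2Kn)^C$ for squares of polynomials of rank $K$.

\end{document}
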